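# Regression Refinement Bounds without Sorting or Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the bound of Ng and Lloyd for pruning predicates in regression-tree learning, and improve its computation in two ways. Their algorithm requires sorted examples and scans a linear number of prefix sums. We first show that linear time suffices without sorting. We then show that, for $n$ examples drawn independently from any distribution, the exact bound can be found with high probability from $O(n^{1/4}\log n)$ prefix sums, and that the exponent $1/4$ is optimal. This gives polynomially sublinear time per predicate for conjunctive search spaces.

## 1 Introduction

This paper is about the cost of predicate pruning for structural regression trees. Ng and Lloyd [14] prune a predicate using its *regression refinement bound*, the least squared error obtainable by shrinking the set of examples it covers. Their main result [14, Propositions 17–19] computes this bound in $O(n)$ time at a node with $n$ examples, provided the covered examples are sorted by label. They ask whether the exhaustive scan in their algorithm can be avoided, and refute two natural shortcuts. We give two improvements.

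The first, in Section 3, removes the sorting hypothesis. The bound can be computed in deterministic $O(n)$ time from unsorted real labels. The algorithm uses the floor function, without which $\Omega(n\log n)$ operations are necessary.

The second, in Section 4, is our main result and answers the question about the scan. We give an algorithm that is exact on every input and never takes more than linear time. On an independent sample from an arbitrary distribution, it reads only $O(n^{1/4}\log n)$ prefix sums with high probability. This holds simultaneously for all predicates in a space of polynomial size or fixed VC dimension. No assumption is made on the moments, atoms or modes of the distribution. We also prove that $\Omega(n^{1/4})$ reads can be necessary.

A saving in reads is a saving in total time only if prefix sums can be obtained without visiting every example. We arrange this for two kinds of search space. For conjunctions of threshold tests on a fixed number of attributes, a bound costs $n^{1/4+o(1)}$ time after near-linear preprocessing. For the pairwise conjunctions of two sufficiently long lists of arbitrary predicates, it costs $n^{5/8+o(1)}$ on average.

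We start with the notation shared by both results.

## 2 Refinement Bounds and Prefix Sums

An example is a pair $(x,y)$ with a real label $y$, and repeated examples count separately. Arithmetic operations and comparisons take unit time.

**Definition 1 ([14]).** The *error* of a set $\mathcal E$ of examples is $E_{\mathcal E}=\min_c\sum_{(x,y)\in\mathcal E}(y-c)^2$. The error of a partition $\mathcal P=(\mathcal E_1,\mathcal E_2)$ of $\mathcal E$ is $Q_{\mathcal P}=E_{\mathcal E_1}+E_{\mathcal E_2}$. A *refinement* of $\mathcal P$ is a partition $(\mathcal E_1',\mathcal E_2')$ of $\mathcal E$ with $\mathcal E_1'\subseteq\mathcal E_1$. The *regression refinement bound* $C_{\mathcal P}$ is the least error of a refinement of $\mathcal P$.

Let $n=|\mathcal E|$ and $m=|\mathcal E_1|$, and let $\mu$ be the mean label in $\mathcal E$. Write $y_1\ge\dots\ge y_m$ for the labels in $\mathcal E_1$, and put
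$$S[k]=y_1+\dots+y_k,\qquad \psi(k)=\sqrt{k(n-k)}.$$
Negating all labels gives a second *orientation* of the problem, with mean $-\mu$ and prefix sums $S[m-k]-S[m]$. The notation below applies to either orientation.

**Definition 2.** The *score* of a point $(k,s)$ with $0<k<n$ is $(s-\mu k)/\psi(k)$. The points $(0,0)$ and $(n,n\mu)$ have score $0$. A *cut* is an integer $k\in[0,m]$, and its score is that of $(k,S[k])$. We write $\rho\ge0$ for the largest score of a cut in either orientation, and put $\phi(k)=\mu k+\rho\psi(k)$.

The following restates the structural result of [14].

**Proposition 3.** *We have $C_{\mathcal P}=E_{\mathcal E}-n\rho^2$. Moreover, for every cut $k$ and every $1\le i\le m$,*
$$S[k]\le\phi(k),\qquad |y_i-\mu|\le\rho\sqrt n. \tag{1}$$

*Proof.* Suppose the first part of a refinement has $k$ examples with label sum $s$. If $k\in\{0,n\}$, the error is $E_{\mathcal E}$. Otherwise it is
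$$E_{\mathcal E}-(s-\mu k)^2\Big(\frac1k+\frac1{n-k}\Big)=E_{\mathcal E}-n\,\frac{(s-\mu k)^2}{\psi(k)^2}.$$
For fixed $k$, the quantity $|s-\mu k|$ is maximized by the $k$ largest or the $k$ smallest labels. This gives the formula. The first inequality in (1) holds by the definition of $\rho$. The second follows by taking $k=1$ in both orientations. □

We shall need the curvature of $\phi$. For real $k\in(0,n)$,
$$\gamma(k):=-\phi''(k)=\frac{\rho n^2}{4\psi(k)^3}\ge\frac{2\rho}{n}. \tag{2}$$
Let $e(k)=\min\{k,n-k\}$. If $|k'-k|\le e(k)/2$, then $\psi(k')^2/\psi(k)^2\in[1/2,3/2]$, and hence
$$\gamma(k)/2\le\gamma(k')\le3\gamma(k). \tag{3}$$

*Example 4.* Let $n\ge2$ and $\mathcal E_2=\emptyset$, and take the labels $y_k^*=\psi(k)-\psi(k-1)$ for $k=1,\dots,n$. They are strictly decreasing, with $\mu=0$ and $S[k]=\psi(k)$. Thus $\rho=1$, and all $n-1$ proper cuts are optimal. ◀

## 3 A Linear-Time Algorithm for Unsorted Examples

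An optimal cut cannot separate two labels that are very close together. An approximate ordering is therefore enough to find it exactly.

**Proposition 5.** *Given a partition $\mathcal P$ with its examples in any order, $C_{\mathcal P}$ can be computed in deterministic $O(n)$ time. The floor function is applied only to numbers in $[0,n^2]$.*

*Proof.* Compute $\mu$, $E_{\mathcal E}$ and $Y=\max_i|y_i-\mu|$. If $m=0$ or $Y=0$, return $E_{\mathcal E}$. Otherwise give each label $y$ in $\mathcal E_1$ the key
$$\big\lfloor n^2(y-\mu+Y)/(2Y)\big\rfloor\in\{0,\dots,n^2\}.$$
Two passes of radix sort in base $n+1$ order $\mathcal E_1$ by decreasing key. Using running sums, evaluate every refinement whose first part is a prefix or a suffix of this order, and return the least error. All of this takes $O(n)$ time.

It remains to show that an optimal refinement is evaluated. Let $k$ be a cut of score $\rho>0$, in either orientation. If $k=m$, the corresponding set is the whole list. Otherwise $0<k<m$, and (1) and (2) give
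$$y_k-y_{k+1}=2S[k]-S[k-1]-S[k+1]\ge2\phi(k)-\phi(k-1)-\phi(k+1)\ge\frac{2\rho}{n}\ge\frac{2Y}{n^2}.$$
Labels on opposite sides of this cut therefore have different keys. Since keys are monotone in the labels, the optimal set is a prefix or a suffix of the key order. □

**Proposition 6.** *Every algebraic computation tree that computes $C_{\mathcal P}$ from unsorted labels has depth $\Omega(n\log n)$.*

*Proof.* Take $\mathcal E_2=\emptyset$ and $y^*$ from Example 4. With $O(n)$ further operations, such a tree decides membership in
$$\mathcal W=\Big\{y\in\mathbb R^n:\ \textstyle\sum_i y_i=0,\ \ \|y\|^2=\|y^*\|^2,\ \ C_{\mathcal P}\ge\|y^*\|^2-n\Big\}.$$
Every permutation of $y^*$ lies in $\mathcal W$. Conversely, let $y\in\mathcal W$ be in decreasing order. Then $\rho\le1$, and summation by parts gives
$$\langle y,y^*-y\rangle=\sum_{k<n}(y_k-y_{k+1})(\psi(k)-S[k])\ge0.$$
Hence $\|y^*\|^2\ge\|y\|^2+\|y^*-y\|^2$, which forces $y=y^*$. So $\mathcal W$ consists of $n!$ points. By Ben-Or's theorem [2], deciding a subset of $\mathbb R^n$ with $K$ connected components requires depth at least $c\log K-c'n$, for absolute constants $c,c'>0$. □

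## 4 A Sublinear Algorithm for Sampled Examples

We now turn to the scan. We describe the algorithm, bound the number of prefix sums it reads, and show that this number is nearly optimal. The cost of supplying the prefix sums is treated last.

The algorithm is given $n$, $m$, $\mu$ and $E_{\mathcal E}$, and may read entries of $S$. Note that $y_k=S[k]-S[k-1]$.

**Definition 7.** A *block* is an interval $[a,b]$ between two cuts $a<b$ in one orientation. It is *bent* if $y_{a+1}>y_b$. The *apex* of a bent block is the intersection of the lines
$$s=S[a]+y_{a+1}(k-a)\qquad\text{and}\qquad s=S[b]-y_b(b-k).$$
We write $U[a,b]$ for the score of the apex.

The first coordinate of the apex lies in $[a+1,b-1]$, and four reads determine $U[a,b]$. The algorithm in Figure 1 repeatedly halves the block with the largest value of $U$.

```
function FastRefinementBound(P) returns C_P;
input: n, m, μ, E_E, and read access to S;

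if m = 0 return E_E;
best := largest score of the cuts 0 and m in either orientation;
queue := the blocks [0,m] of both orientations, if they are bent;
while queue contains a block with U > best do
    remove from queue a block [a,b] with the largest U;
    c := ⌊(a+b)/2⌋;
    best := max{best, score of c in the orientation of [a,b]};
    add to queue those of [a,c] and [c,b] that are bent;
return E_E − n·best²;
```

**Fig. 1.** Computing $C_{\mathcal P}$ by splitting blocks

*Example 8.* Take $\mathcal E_2=\emptyset$ and the labels $3,3,2,-2,-3,-3$. The cut $3$ has score $8/3$. The block $[0,3]$ has apex $(2,6)$, whose score is $6/\sqrt8<8/3$. This block is never split. ◀

**Proposition 9.** *FastRefinementBound returns $C_{\mathcal P}$, and every block it splits has $U\ge\rho$.*

*Proof.* Since $S$ is concave, the points $(k,S[k])$ of a bent block lie in the triangle spanned by its two end points and its apex. Those of any other block lie on the segment between its end points. For $\theta\ge0$, the region $\{(k,s):0\le k\le n,\ s\le\mu k+\theta\psi(k)\}$ is convex. So if these spanning points have score at most $\theta$, then so does every cut in the block.

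Suppose $best<\rho$ at a loop test. An optimal cut then lies inside an unsplit block whose end points have score at most $best$. This block must be bent, with $U\ge\rho$, so it is in the queue. The loop therefore continues and selects a block with $U\ge\rho$. If instead $best=\rho$, any selected block has $U>\rho$. □

Each split costs $O(1)$ reads and $O(\log m)$ time. Reverting to the full scan after $m/\log m$ splits keeps the worst-case time at $O(m)$, and multiplies the time on any input by at most a constant.

We next specify the sampling model.

**Definition 10.** Let the training set consist of $N$ independent examples from any one distribution. Fix a countable class $\mathcal H$ of predicates. A partition $(\mathcal E_1,\mathcal E_2)$ of a subset of the training set is *admissible* if $\mathcal E_1$ is the set of all training examples satisfying some predicate in $\mathcal H$. Let $\Pi$ be the largest number of distinct subsets that $\mathcal H$ selects from any $2N$ examples. For $0<\delta<1$, put
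$$L=\lceil\ln(2N\Pi/\delta)\rceil.$$

If $\mathcal H$ has polynomial size or fixed VC dimension, and $\delta=1/N$, then $L=O(\log N)$. The definition also covers nodes below the root. For these, let $\mathcal H$ contain the conjunctions of a candidate predicate with the conditions along a possible path.

The analysis rests on showing that nearly optimal cuts are confined to a few short intervals. We begin with a fact about coin tosses.

Fix reals $z_1\ge\dots\ge z_q$ and integers $r,\Lambda\ge1$, and put $M=400\Lambda r^2$. Toss $q$ independent fair coins. Let $K_j$ be the number of heads among the first $j$ tosses, and let $T_j$ be the sum of the corresponding $z$'s. Divide $\{1,\dots,q\}$ into consecutive *windows* $I_1,I_2,\dots$ of length $M$, the last possibly shorter.

**Definition 11.** A window of length $M$ is *balanced* if its number of heads is within $M/(20r)$ of $M/2$. Let $f$ be a function from the non-negative integers to $\mathbb R\cup\{\infty\}$. There is a *crossing* of $f$ in $I_i$ if $T_j>f(K_j)$ for some $j\in I_i$. A window $I_i$ with $i\ge3$ is *critical* for $f$ if $I_{i-2}$ is balanced and
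$$T_j+r\,z_{(i-2)M}>f(K_j+r)\quad\text{for some }j\in I_i.$$

**Proposition 12.** *For fixed $f$, the probability that there are no crossings and at least $9\Lambda$ critical windows is at most $3e^{-\Lambda}$.*

*Proof.* Fix $i\ge3$ and condition on the tosses before $I_{i-2}$. Let $p$ be the conditional probability of a crossing in $I_i$.

Take an outcome in which $I_i$ is critical and $I_{i-2}$ has $H$ heads. Turning any $r$ tails of $I_{i-2}$ into heads produces a crossing in $I_i$, because $z_{(i-2)M}$ is the smallest value in $I_{i-2}$. This can be done in $\binom{M-H}{r}$ ways, and each resulting outcome arises in at most $\binom{H+r}{r}$ ways. Balance and $r\le M/(400r)$ give $H+r\le\frac M2(1+\frac1{9r})$. Therefore
$$\binom{H+r}{r}\Big/\binom{M-H}{r}\le\Big(\frac{H+r}{M-H-r}\Big)^r\le\Big(\frac{9r+1}{9r-1}\Big)^r\le e^{1/4}<2.$$
Counting separately for each $H$, we find that $I_i$ is critical with conditional probability at most $2p$.

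Set $X_i=0$ if there is a crossing in $I_i$. Otherwise set $X_i=3/2$ if $I_i$ is critical, and $X_i=1$ if it is not. The conditional expectation of $X_i$ is at most $1-p+\frac12\cdot2p=1$.

The variable $X_i$ depends only on the tosses up to the end of $I_i$. So the product of the $X_i$ over one residue class of $i$ modulo $3$ has expectation at most $1$. On the event in the statement, one of the three products is at least $(3/2)^{3\Lambda}\ge e^\Lambda$. Markov's inequality finishes the proof. □

**Definition 13.** Suppose $\rho>0$. A cut $k$ with $0<k<n$ is *$t$-close* if $\phi(k)-S[k]\le t\gamma(k)$.

**Proposition 14.** *With probability at least $1-\delta$, the following holds for every admissible partition with $\rho>0$, both orientations, and every $t\ge1$. The $t$-close cuts are covered by $O(L)$ intervals, each of length $O(L+t^{2/3}L^{1/3})$. The implied constants are absolute.*

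*Proof.* We first define a likely event, and then derive the conclusion from it.

Draw a pool of $2N$ independent examples and toss a fair coin for each. With probability at least $1/(2N+1)$ there are exactly $N$ heads. Conditional on this, the examples with heads have the distribution of the training set.

Fix the pool, one of its at most $\Pi$ subsets selected by $\mathcal H$, and an orientation. Let $z_1\ge\dots\ge z_q$ be the labels of this subset. Its examples with heads form $\mathcal E_1$, so $T_j=S[K_j]$.

The function $\phi$ depends on the tosses, so we approximate it by a member of a fixed family $\mathcal F$. Take two labels $z>z'$ of the subset, an integer $1\le n\le N$, and integers $\alpha,\beta$ of absolute value at most $4N^5$. With $\eta=(z-z')/(4N^3)$, define
$$f(k)=(z+\alpha\eta)k+\beta\eta\sqrt{k(n-k)}\qquad(0\le k\le n),$$
and $f(k)=\infty$ for $k>n$. The family $\mathcal F$ consists of these $O(N^{13})$ functions.

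Let $\Lambda=c_0L$ for an integer constant $c_0$. We require two things for every $1\le r\le N$:

1. all windows of length $M=400\Lambda r^2$ are balanced; and
2. every $f\in\mathcal F$ with no crossing has fewer than $9\Lambda$ critical windows.

By Hoeffding's inequality, a window is unbalanced with probability at most $2e^{-2\Lambda}$. Together with Proposition 12, this bounds the probability of failure by $O(N^{14})e^{-\Lambda}$. After a union bound over subsets and orientations, and conditioning on $N$ heads, the bound is $O(\Pi N^{15})e^{-\Lambda}$. This is at most $\delta$ when $c_0$ is large enough. From now on, assume that both requirements hold.

Fix an admissible partition, an orientation and $t\ge1$. Put
$$r=\lceil(t/\Lambda)^{1/3}\rceil,\qquad M=400\Lambda r^2,\qquad u=M/4.$$
Then $M=O(L+t^{2/3}L^{1/3})$, $t\le ru/100$ and $r\le u/100$. The cuts outside $(2M,m-2M)$ are covered by two intervals of length $2M$. So let $k$ be a $t$-close cut with $2M<k<m-2M$. The existence of such a cut implies $r\le N$. Write $\gamma=\gamma(k)$.

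Since $u\le e(k)/2$, inequality (3) gives $\phi(k\pm u)\le\phi(k)\pm u\phi'(k)-\gamma u^2/4$. Combining this with (1), the closeness of $k$, and $t\le u^2/10^4$, we obtain
$$\frac{S[k]-S[k-u]}{u}\ge\phi'(k)+\frac{\gamma u}{5},\qquad \frac{S[k+u]-S[k]}{u}\le\phi'(k)-\frac{\gamma u}{5}. \tag{4}$$

Both left-hand sides are averages of labels. Hence $D=y_1-y_m\ge2\gamma u/5\ge\rho/N$, by (2). By (1) we also have $D\le2\rho N$ and $|\mu-y_1|\le\rho N\le N^2D$.

Take $z=y_1$ and $z'=y_m$, and round $\mu-y_1$ and $\rho$ up to multiples of $\eta=D/(4N^3)$. The bounds just obtained show that the resulting function $f$ belongs to $\mathcal F$. On $\{0,\dots,n\}$ it satisfies
$$\phi\le f\le\phi+2N\eta\le\phi+\rho/N. \tag{5}$$
This function does not depend on the choice of $k$, and by (1) it has no crossing.

Choose $j$ with $K_j=k$, and let $I_i$ be its window. Since $j\ge k>2M$, we have $i\ge3$. The window $I_{i-1}$ is balanced, so it contains at least $u$ heads. The labels $y_{k-u+1},\dots,y_k$ therefore come from $I_{i-1}\cup I_i$, and none exceeds $z_{(i-2)M}$. By (4), $z_{(i-2)M}\ge\phi'(k)+\gamma u/5$. Concavity gives $\phi(k+r)\le\phi(k)+r\phi'(k)$, and so
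$$T_j+r\,z_{(i-2)M}-\phi(k+r)\ \ge\ \gamma\Big(\frac{ru}{5}-t\Big)\ \ge\ \gamma\ >\ \frac{\rho}{N}.$$
By (5) and the balance of $I_{i-2}$, the window $I_i$ is critical for $f$. There are fewer than $9\Lambda$ such windows, and within each one $K_j$ ranges over an interval of length at most $M$. □

We can now prove the main result.

**Proposition 15.** *For every distribution of examples, with probability at least $1-\delta$, FastRefinementBound computes $C_{\mathcal P}$ for every admissible partition $\mathcal P=(\mathcal E_1,\mathcal E_2)$ using*
$$O\big(L\,|\mathcal E_1|^{1/4}+L^2\big)$$
*splits and reads. The implied constant is absolute.*

*Proof.* Assume the conclusion of Proposition 14. If $m\le1$ or $\rho=0$, no block is bent, so suppose otherwise.

Fix an orientation and a depth $j$ of the halving, and let $\ell$ be the power of two with $\ell/2<m/2^j\le\ell$. Bent blocks occur only if $\ell\ge2$. The blocks at this depth then have lengths in $[\ell/2,\ell]$, so there are at most $2m/\ell$ of them.

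Let $[a,b]$ be a split block at this depth, with apex $(x,s)$. Proposition 9 gives $s\ge\phi(x)$. By (1) and concavity,
$$y_{a+1}=\frac{s-S[a]}{x-a}\ge\frac{\phi(x)-\phi(a)}{x-a}\ge\phi'(x).$$
In the same way, $y_b\le\phi'(x)$.

Set aside the leftmost split block at this depth. For any other, let $x'$ be the first coordinate of the apex of the preceding split block at this depth. The last label of that block is at most $\phi'(x')$, so $y_{a+1}\le\phi'(x')$. Also $\phi(a)\le s-\phi'(x)(x-a)$ and $S[a]=s-y_{a+1}(x-a)$. It follows that
$$\phi(a)-S[a]\le\ell\,\big(\phi'(x')-\phi'(x)\big). \tag{6}$$

Assign the block to class $W$, where $W$ is the least power of two with $W\ge\max\{\ell,x-x'\}$. Since $x'<a<x$, we have $[x',x]\subseteq[a-W,a+W]$. If $e(a)\ge2W$, then (3) and (6) show that $a$ is $3\ell W$-close. The cuts with $e(a)<2W$ lie in two intervals of length $2W$. So the left end points of the blocks in class $W$ are covered by $O(L)$ intervals of length
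$$O\big(W+L+(\ell W)^{2/3}L^{1/3}\big).$$

An interval of length $\lambda$ contains $O(1+\lambda/W)$ of these end points. For $W=\ell$, this holds because blocks have length at least $\ell/2$. For $W>\ell$, it holds because the apexes are more than $W/2$ apart horizontally, and each is within $\ell$ of its left end point. The size of class $W$ is thus
$$O\big(L+L^2/W+L^{4/3}\ell^{2/3}W^{-1/3}\big).$$

Summing over the powers of two $W\in[\ell,2m]$ gives $O(L\log m+L^2/\ell+L^{4/3}\ell^{1/3})$ splits at this depth. We use this estimate when $\ell\le m^{3/4}/L$, and the estimate $2m/\ell$ otherwise. The total over all depths is
$$O(L\log^2m+L^2+Lm^{1/4}),$$
and $\log^2m=O(m^{1/4})$. □

The next result shows that the sampling assumption cannot be dropped and that the exponent cannot be lowered.

**Proposition 16.** *Consider a randomized algorithm that is given $n,m,\mu,E_{\mathcal E}$, reads entries of $S$, and returns $C_{\mathcal P}$ with probability at least $2/3$ on every input. Even when $\mathcal E_2=\emptyset$, its expected number of reads is*

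1. *$\Omega(n)$ on some input; and*
2. *$\Omega(n^{1/4})$ on $n$ independent labels from a certain fixed bounded distribution.*

*Proof.* Call a set of entries of $S$ *sensitive* if changing only those entries can give a valid input with a different answer and the same $\mu$ and $E_{\mathcal E}$. The algorithm must read from each sensitive set with probability at least $1/3$. It therefore suffices to find many disjoint sensitive sets.

For the first claim, use Example 4. Rotate $(y_{a+1},y_{a+2},y_{a+3})$ through a small angle about the axis $(1,1,1)$. This preserves the order of the labels, their sum and their sum of squares. Since $y_{a+2}\ne y_{a+3}$, one direction of rotation increases $y_{a+1}$, and hence $\rho$. Only $S[a+1]$ and $S[a+2]$ change, so there are $\lfloor n/3\rfloor$ disjoint sensitive sets.

For the second claim, let $F(v)=\sqrt{v(1-v)}$ on $[1/4,3/4]$, and extend $F$ linearly on each side to $F(0)=F(1)=0$. Then $F'$ is non-increasing and $|F'|\le\sqrt3$. On the middle half, $F$ is smooth and $-F''\ge2$. Draw each label as $F'(V)$, with $V$ uniform on $[0,1]$.

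The empirical distribution function of $n$ uniform variables deviates from the identity by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$ [12]. So, with probability above $1/2$, the order statistics satisfy $|V_{(k)}-k/n|\le n^{-1/2}$ for every $k$. Assume this event. Since $F'$ is monotone and bounded, uniformly in $k$,
$$S[k]=nF(k/n)+O(\sqrt n),\qquad \mu=O(n^{-1/2}).$$

The two orientations have the same scores, because $\mathcal E_2=\emptyset$. If $e(k)\le n/13$, then $|S[k]-\mu k|\le2\sqrt3\,e(k)\le\psi(k)$. For the other cuts, $\psi(k)=\Omega(n)$ and $nF(k/n)\le\psi(k)$. Hence $\rho\le1+O(n^{-1/2})$, and for some constant $c_1>0$,
$$\phi(k)-S[k]\le c_1\sqrt n\qquad(n/3\le k\le2n/3). \tag{7}$$

Let $h=\lceil\sqrt{8c_1}\,n^{3/4}\rceil$. Take any block $[a,a+2h]\subseteq[n/3,2n/3]$, and put $D=-F''(a/n)\,h/n\ge2h/n$. For $a\le k\le a+2h+1$,
$$y_k=F'(a/n)-(k-a)D/h+O(n^{-1/2}),$$
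and the error term is $o(D)$. Let $\nu$ and $\sigma$ be the mean and standard deviation of the $2h$ labels in the block. Then $\sigma=(1/\sqrt3+o(1))D$. The first $h$ of these labels have mean $\nu+(1/2+o(1))D$, and the two labels adjacent to the block are $\nu\pm(1+o(1))D$.

Replace the labels in the block by $h$ copies of $\nu+\sigma$ followed by $h$ copies of $\nu-\sigma$. The sum and the sum of squares are preserved, and for large $n$ so is the order. The entry $S[a+h]$ increases by
$$\big(1/\sqrt3-1/2+o(1)\big)hD\ge\frac{h^2}{7n}>c_1\sqrt n.$$
By (7), $\rho$ increases. The interior of the block is therefore sensitive, and there are $\Omega(n/h)=\Omega(n^{1/4})$ such blocks with disjoint interiors. □

We finish by accounting for the cost of the reads. For simplicity, let $\mathcal E$ be the whole training set, so that $n=N$.

**Proposition 17.** *Suppose the predicates are conjunctions of threshold tests on $d$ numerical attributes, for fixed $d\ge1$. After $O(n\log^dn)$ preprocessing, with probability at least $1-1/n$, the bound of every such predicate can be computed in $O(n^{1/4}\log^{d+3}n)$ time.*

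*Proof.* Rational thresholds select the same subsets as real ones, and $\Pi\le(2n+1)^{2d}$. Thus $L=O(\log n)$.

Give each example a further coordinate, its position in the decreasing order of labels. A range tree in $d+1$ dimensions [3] is built in $O(n\log^dn)$ time. It returns the number and label sum of the examples in any box in $O(\log^{d+1}n)$ time. Binary search on the added coordinate then gives $S[k]$ in $O(\log^{d+2}n)$ time. Now apply Proposition 15. □

The last result places no restriction on the form of the individual predicates. It applies, for instance, when a list of partial conjunctions is to be extended by a list of further conditions.

**Proposition 18.** *Suppose $L=n^{o(1)}$. With probability at least $1-\delta$, the following holds for any two lists of $R$ predicates whose pairwise conjunctions lie in $\mathcal H$. Given the truth values of the listed predicates on $\mathcal E$, the bounds of all $R^2$ conjunctions can be computed in total time*

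1. *$R^2n^{3/4+o(1)}$ if $R\ge n^{1/2}$; and*
2. *$R^2n^{5/8+o(1)}$ if $R\ge n^{5/4}$.*

*Proof.* Sort $\mathcal E$ once and divide it into groups of $g$ consecutive examples. Within one group, the counts and label sums of all conjunctions are the entries of two products of an $R\times g$ matrix with a $g\times R$ matrix. Let $\tau$ be the cost per output entry of such a product.

For each conjunction, form running totals over the groups. A read of $S[k]$ then needs one binary search and a scan of one group. By Proposition 15, the average cost per conjunction is
$$O(\tau n/g)+g\,n^{1/4+o(1)}.$$

Two $g\times g$ matrices can be multiplied in $O(g^{2.38})$ operations [5]. Taking $g=\lfloor n^{1/2}\rfloor$ and tiling gives $\tau=O(n^{0.19})$, which proves the first claim.

A $K\times K^{0.3}$ matrix and a $K^{0.3}\times K$ matrix can be multiplied in $K^{2+o(1)}$ operations [10]. Taking $K=\lceil n^{5/4}\rceil$ and $g=\lfloor n^{3/8}\rfloor$ and tiling gives $\tau=n^{o(1)}$, which proves the second. □

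Applying the algorithm of [14] to each conjunction takes $\Theta(R^2n)$ time. The comparison is asymptotic, and we have not measured running times in a learning system.

## 5 Related Work and Conclusion

The refinement bound and its reduction to prefixes are taken from Ng and Lloyd [14]. Shirakawa et al. [15] obtain the same bound for subgraph predicates. Related bounds appear in subgroup discovery [11] and rule boosting [4]. All of these methods sort the examples and scan their prefixes. When $\mathcal E_2$ is empty, the problem is one-dimensional 2-means, for which the exact algorithms surveyed in [8] also take linear time after sorting. Hyun's logarithmic-time search [9] finds a fixed point of Lloyd's k-means iteration, which need not be optimal.

Several of our tools have earlier sources. Pruning by convexity is used by Morishita and Sese [13], and branch-and-bound with enclosing triangles goes back to Fukuda et al. [6]. The gap in Proposition 5 is a form of the local optimality condition behind Hartigan's method [16], and the bucketing follows Gonzalez's algorithm for the maximum gap [7]. The double sample is due to Vapnik and Chervonenkis [17]. The principle that randomness separates an optimum from its competitors is familiar from Beier and Vöcking [1].

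The contributions here are the removal of sorting and, principally, the distribution-free exponent $1/4$, together with their lower bounds. For predicate spaces of polynomial size or fixed VC dimension, a factor of $\log n$ remains between Propositions 15 and 16.
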